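# Efficient Exploration from a Point Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) agents that act on a single estimate of their environment often explore badly, and the failures of 'RL as inference' have been attributed to this. The accepted remedy is to maintain epistemic uncertainty through a posterior, an ensemble or visit counts. We show that this remedy is not necessary. For every finite family of environments and every RL algorithm, there is a fixed rule that sees only the episode number and the current maximum likelihood estimate, and nearly matches that algorithm in every environment of the family. Over $L$ episodes the loss is an additive $\sqrt L$ term and a factor polylogarithmic in $L$ and the size of the family. We also show that a logarithmic factor is unavoidable. For tabular problems we give an explicit rule, which solves one convex program in the empirical model and attains the minimax regret rate up to logarithms.

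## 1 Introduction

An RL agent has two jobs. It must infer how its environment works, and it must turn that inference into actions. A basic design question is what information has to pass from the first job to the second. The cheapest answer is a single best guess of the environment. The Bayesian answer is the whole posterior.

The 'RL as inference' framework (Levine, 2018) takes the cheap answer and applies a soft Bellman equation to the estimated environment. O'Donoghue, Osband and Ionescu (2020) showed that this fails on very simple problems. They traced the failure to the absence of epistemic uncertainty, and argued that any statistically efficient agent has to maintain it in some form. Randomized value functions (Osband et al., 2019), K-learning (O'Donoghue, 2018) and its variational successor (Tarbouriech et al., 2023) all follow this prescription. Producing reliable uncertainty estimates in problems with generalization remains a central obstacle to scaling these methods.

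In this paper we show that the cheap answer is enough, whatever the structure of the problem. We study agents whose policy is a fixed function of the episode number and the latest point estimate. Such an agent cannot recall what it has tried or what it used to believe. Nevertheless, we prove that it can compete with any algorithm, including the Bayes-optimal one. The reason is that exploration can be arranged so that the current estimate reveals which experiments must already have been performed.

Section 2 defines the problem. Section 3 presents a practical rule for tabular problems, then our main result for arbitrary families, and then a lower bound. We discuss earlier work alongside each result. The appendix contains all proofs.

## 2 Reinforcement learning from a point estimate

The environment is a Markov decision process (MDP) $M$ with $S$ states, $A$ actions and horizon $H$. It has a known initial distribution, transition kernel $P$, and rewards in $[0,1]$ with mean $\mu$. We write $V^{M,\pi}$ for the expected return of policy $\pi$ and $V^{M,\star}$ for its maximum. An algorithm that plays $\pi_\ell$ in episode $\ell$ has

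$$\mathrm{Regret}(M,\mathrm{alg},L)=\mathbb E\sum_{\ell=1}^L\big(V^{M,\star}-V^{M,\pi_\ell}\big).$$

Before episode $\ell$, an *estimator* maps the data to an estimate $\hat M_\ell$. A **point-estimate rule** is a deterministic map $F$, fixed before learning starts, that selects a distribution over policies:

$$p_\ell=F(\ell,\hat M_\ell),\qquad \pi_\ell\sim p_\ell. \tag{1}$$

The rule has no access to the data, to counts, to earlier estimates, or to a persistent random seed. Greedy certainty equivalence, epsilon-greedy and model-based soft Q-learning are all of this form.

### 2.1 Is the point estimate to blame?

**Problem 1 (One locked reward).** *There are states $0,\dots,H-1$ and a sink, each with two actions. Episodes start in state $0$. At every state other than the sink, one action advances and the other leads to the sink. Advancing from the last state pays $1$, and all other rewards are $0$.*

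Suppose the estimate has the correct dynamics and predicts zero reward everywhere until the reward is found. Then soft Q-values depend only on the timestep. At any temperature soft Q-learning acts uniformly, and it succeeds with probability $2^{-H}$ per episode. Yet the estimate shows which states are hard to reach. The soft Bellman equation discards this information.

The general problem has a more serious difficulty. An estimate is reliable only for policies that have been played. Each new estimate may recommend a policy about which it is badly wrong, and a rule of the form (1) cannot check whether that policy has been tried. We must prevent this from happening repeatedly.

## 3 Point-estimate rules for statistical efficiency

Throughout, $C$ denotes an absolute constant that may change between uses.

### 3.1 K-learning with imagined counts

We begin with tabular problems. Let $\hat M_\ell=(\hat\mu_\ell,\hat P_\ell)$ be the empirical MDP, with arbitrary valid entries at unvisited pairs. The *occupancy measure* $\lambda_h(s,a)$ of a policy is its probability of visiting $(s,a)$ at timestep $h$, and we write $\lambda=\sum_h\lambda_h$. The occupancy measures of a given kernel form a polytope, so Table 1 requires one convex program per episode.

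**Table 1: Planning with imagined counts.**

| Step | Definition |
|---|---|
| Before episode $\ell$ | Set $\eta_\ell=H/\sqrt{SA\ell}$ |
| Planning | Among occupancy measures of $\hat P_\ell$, let $\hat\lambda_\ell$ maximize $\langle\lambda,\hat\mu_\ell\rangle+\eta_\ell\sum_{s,a}\log(\lambda(s,a)+1/\ell)$ |
| Policy | $\pi_{\ell,h}(s,a)\propto\hat\lambda_{\ell,h}(s,a)$, arbitrary where this vanishes for all $a$ |

By first-order optimality, $\pi_\ell$ is optimal in $\hat M_\ell$ after adding a reward bonus proportional to

$$\frac{\sqrt\ell}{\ell\,\hat\lambda_\ell(s,a)+1}.$$

K-learning uses a bonus proportional to $\sqrt\ell$ divided by the visit count. Here the real count is replaced by the count the agent would expect, had it always played its current policy in its current model.

The regularizer is also a Kullback–Leibler penalty. Up to scaling and constants it equals $-D_{KL}(\text{uniform}\,\|\,\text{smoothed occupancy})$, whereas soft Q-learning penalizes $D_{KL}(\text{policy}\,\|\,\text{uniform})$. In Problem 1, inequality (9) below shows that the rule reaches the unseen reward with probability at least $1/(SA)-1/\ell$ in episode $\ell$.

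**Theorem 1.** *Let $\iota=\log(8S^2AH^2L^2)$. For every MDP $M$ and every $L$, the rule $F$ in Table 1 satisfies*

$$\mathrm{Regret}(M,F,L)\le C\,H\sqrt{SAL}\;\iota^2+C\,(SAH\iota)^{11}.$$

The proof is in Appendix A. For time-dependent dynamics we replace $S$ by $SH$. The leading term then matches the $\Omega(\sqrt{H^3SAL})$ lower bound (Domingues et al., 2021) up to logarithms. We have not optimized the lower-order term. The proof uses only two concentration inequalities for $\hat M_\ell$, so it does not rely on counts being encoded in the estimate.

Logarithmic barriers on occupancy measures are not new (Levy et al., 2023; Li et al., 2024; Hu et al., 2026), and Xu and Zeevi (2020) construct counterfactual counts from past estimates. Foster et al. (2021) obtain $\sqrt L$ regret from estimated MDPs, as do Qian et al. (2024) using layerwise sets of trusted transitions, but neither attains the minimax dependence on problem size. Existing minimax algorithms use explicit uncertainty, for example counts (Azar et al., 2017; Lee and Oh, 2025; Zamir et al., 2026) or ensembles (Cassel and Rosenberg, 2026). To our knowledge, Theorem 1 is the first such guarantee for a point-estimate rule.

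### 3.2 Any algorithm in any family

Now let $\mathcal M$ be any finite family of environments. We make no assumption about how observations generalize across states or actions.

Let $\Pi$ be a finite set of policies containing an optimal policy for each environment. Algorithms choose from $\Pi$, possibly at random, and its size will not matter. When rewards take finitely many values, $\Pi$ can contain all deterministic history-dependent policies, which covers algorithms that learn within an episode.

Write $M(\pi)$ for the law of one episode, and $D^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ for squared Hellinger distance. An estimator is **$\kappa$-accurate** if, with probability at least $1-1/L$,

$$\sum_{j<\ell}\sum_{\pi}p_j(\pi)\,D^2\big(\hat M_\ell(\pi),M(\pi)\big)\le\kappa\qquad\text{for all }\ell\le L. \tag{2}$$

This asks only for a good fit on the policies already played. Subject to (2), the estimates may be adversarial and may lie outside $\mathcal M$. Maximum likelihood is $\kappa$-accurate with $\kappa=2\log(|\mathcal M|L)$.

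**Theorem 2.** *Let $|\mathcal M|\ge2$, $L\ge2$ and $\kappa\ge1$. For every RL algorithm $\mathrm{alg}$ there is a point-estimate rule $F$ such that, for every $M\in\mathcal M$ and every $\kappa$-accurate estimator,*

$$\mathrm{Regret}(M,F,L)\le\tilde O\big(\kappa\log^6|\mathcal M|\big)\cdot\big(\mathrm{Regret}(M,\mathrm{alg},L)+H\sqrt L\big).$$

*The hidden factor is at most $C\log^{11}L\cdot\log^2(1+\log|\mathcal M|)$.*

The guarantee holds separately in each environment. We may therefore take $\mathrm{alg}$ to be Bayes-optimal and average over the prior, or take it to be minimax optimal and maximize. The theorem extends to infinite families through covering numbers (Appendix B.5). For parametric families the overhead is then typically polynomial in the dimension.

The proof is in Appendix B, and Table 2 outlines the rule.

**Table 2: A point-estimate rule for an arbitrary family.**

| Step | Definition |
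|---|---|
| Before learning | Compile $\mathrm{alg}$ into logarithmically many shallow decision trees. Each node has a set of environments, a window of episodes and a distribution over policies. |
| Episode $\ell$ | In each tree, follow $\hat M_\ell$ to the node whose window contains $\ell$. At depth $i$, the tree abstains unless $\hat M_\ell$ is more than $2i\epsilon$ from every boundary on the path. |
| Policy | Mix the trees' proposals uniformly. Abstaining trees copy the proposal with the longest window. |

The essential feature is that the required margin grows with depth. Suppose today's estimate clears the margin at depth $i$. Then every estimate used at an earlier node must have cleared the smaller margin required there. All the earlier experiments on the path were therefore carried out, and so today's estimate can be trusted on them. Using several trees ensures that at least one never abstains.

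#### 3.2.1 Connections with estimation oracles

In contextual bandits, inverse gap weighting is a point-estimate rule (Abe and Long, 1999; Foster and Rakhlin, 2020), and it works with offline estimators (Simchi-Levi and Xu, 2022). Qin and Zhang (2026) extend this approach to contextual bandits that admit a suitable coverage design.

For general families, the algorithm of Foster et al. (2021) acts on the current estimate, but it requires an *online* estimator that predicts well on the next policy. Their general construction of such an estimator maintains a posterior. Foster et al. (2024) allow offline estimators, but use the entire history of estimates and decisions to maintain a set of plausible models. They also prove that memoryless conversion from offline to online estimation is impossible when the inputs are adversarial. Theorem 2 shows that this obstruction does not carry over to decision making, where the agent chooses its inputs.

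### 3.3 What is epistemic uncertainty worth?

Some overhead in Theorem 2 is necessary, even with exact maximum likelihood.

**Theorem 3.** *For every $L\ge16$ and integer $1\le d\le\sqrt L$, there is a family with $H=1$ and $\log|\mathcal M|\le Cd\log L$ with the following properties. Some algorithm has worst-case regret at most $\sqrt L$. Every point-estimate rule that uses maximum likelihood, with ties broken in a fixed order, has worst-case regret at least $d\sqrt L/16$.*

The proof is in Appendix C. Apart from the additive term and factors of $\log L$ and $\log\log|\mathcal M|$, the largest possible price of keeping only the maximum likelihood estimate therefore lies between $\log|\mathcal M|$ and $\log^7|\mathcal M|$.

## 4 Conclusion

Soft Q-learning explores poorly, but this is not an inevitable consequence of acting on a point estimate. A point estimate and a clock suffice for the minimax rate in tabular problems. They also suffice to compete with any algorithm in any finite family, at a polylogarithmic cost that cannot be removed entirely.

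The general rule is a statistical construction. It depends on $\mathcal M$, $L$, $\kappa$ and the algorithm it imitates, and we make no claim that it is computationally efficient. Finding efficient rules for large structured families, and determining the exact power of $\log|\mathcal M|$, remain open.

# Appendix

## A Proof of Theorem 1

Write $x=(s,a)$ and $N=SA$, and let $\lesssim$ hide absolute constants. Timesteps run over $h=0,\dots,H-1$. Let $n_\ell(x)$ count the visits to $x$ before episode $\ell$, and set $z_\ell(x)=1/(n_\ell(x)+H)$.

Fix a Markov policy $\pi^\star$ that is optimal at every state and timestep. Under $P$, the policies $\pi_\ell$ and $\pi^\star$ have occupancies $\lambda_\ell$ and $\lambda^\star$. Under $\hat P_\ell$ they have occupancies $\hat\lambda_\ell$ and $\hat\lambda^\star_\ell$. Values in $\hat M_\ell$ are denoted $\hat V$. We omit $\ell$ when it is fixed.

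### A.1 Preliminaries

Define $\sigma_h(x)^2=1+\mathrm{Var}_{s'\sim P(\cdot|x)}V^\star_{h+1}(s')\le H^2$. Every policy satisfies

$$\sum_h\langle\lambda^\pi_h,\sigma_h^2\rangle\le3H^2. \tag{3}$$

Indeed, $V^\star_H=0$ and $0\le PV^\star_{h+1}(x_h)\le V^\star_h(s_h)\le H$. The expected sum of the variances is therefore at most

$$\sum_h\mathbb E\big[V_h^\star(s_h)^2-(PV^\star_{h+1}(x_h))^2\big]\le2H\sum_h\mathbb E\big[V^\star_h(s_h)-V^\star_{h+1}(s_{h+1})\big]\le2H^2.$$

Let $e_{\ell,h}=|\hat\mu_\ell-\mu|+|(\hat P_\ell-P)V^\star_{h+1}|\le H$. With probability at least $1-1/L$, the following hold for all $\ell\le L$ and all $x,s',h$:

$$|\hat P_\ell(s'|x)-P(s'|x)|\le \frac{P(s'|x)}{8H}+10H\iota z_\ell(x), \tag{4}$$

$$e_{\ell,h}(x)\lesssim\sigma_h(x)\sqrt{\iota z_\ell(x)}+H^2\iota z_\ell(x), \tag{5}$$

$$\sum_{j\le L}\lambda_j(x)z_j(x)\le6\iota,\qquad\sum_{j<\ell}\lambda_j(x)\le\frac{2\iota}{z_\ell(x)}. \tag{6}$$

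When $n_\ell(x)<H$, inequalities (4) and (5) are trivial. Otherwise $1/n_\ell\le2z_\ell$, and they follow from Bernstein's inequality and a union bound over counts up to $HL$. For (4) we also use $\sqrt{2P\iota/n}\le P/(8H)+4H\iota/n$.

For (6), let $X_j\in[0,1]$ be adapted, with conditional means $\bar X_j$. Then $\exp\sum_j(\bar X_j/2-X_j)$ is a supermartingale. With probability at least $1-e^{-\iota}$ we thus have $\sum\bar X_j\le2\sum X_j+2\iota$ at all times. Apply this to $v_jz_j(x)$ and to $v_j/H$, where $v_j$ counts the visits to $x$ in episode $j$. The first sum is bounded by

$$\sum_jv_jz_j\le2\sum_j\log(1+v_jz_j)\le2\log(L+1)\le 2\iota.$$

The total failure probability is at most $8S^2AH^2Le^{-\iota}=1/L$, which contributes at most $H$ to the regret. We assume (4)–(6) from now on, and set $b=12SH\iota$.

**Lemma 1.** *Let $\lambda^1,\lambda^2$ be the occupancies of a Markov policy under $P$ and $\hat P_\ell$, in either order. There are $\alpha_h\ge0$, with sum $\alpha=\sum_h\alpha_h$, such that*

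$$\alpha_h\le\lambda^1_h,\qquad \alpha_h\le2\lambda^2_h,\qquad\|\lambda^1_h-\alpha_h\|_1\le b\langle \alpha,z_\ell\rangle.$$

*In particular, $\lambda^1(x)\le2\lambda^2(x)+2Hb\langle\lambda^2,z_\ell\rangle$.*

*Proof.* Let $P^1,P^2$ be the corresponding kernels. In either order, (4) gives $P^1\le(1+\frac1{7H})P^2+12H\iota z_\ell$. Let $\alpha_h$ be the occupancy under the substochastic kernel $\min\{P^1,(1+\frac1{7H})P^2\}$. The first two claims follow because $(1+\frac1{7H})^H\le2$. This kernel loses mass at most $bz_\ell(x)$ at $x$, so $\|\lambda_h^1-\alpha_h\|_1=1-\|\alpha_h\|_1\le b\langle \alpha,z_\ell\rangle$. ∎

### A.2 Relating imagined and real counts

Let $y_\ell=\hat\lambda_\ell+1/\ell$ and $U=HbN\iota$. By Lemma 1,

$$y_\ell(x)\le2\lambda_\ell(x)+u_\ell,\qquad u_\ell:=2Hb\langle\lambda_\ell,z_\ell\rangle+1/\ell. \tag{7}$$

Combining this with (6) and $z_\ell\le1$ gives

$$\sum_\ell u_\ell\lesssim U,\qquad\sum_\ell y_\ell(x)z_\ell(x)\lesssim U. \tag{8}$$

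First-order optimality in Table 1 shows that every policy $\pi$ satisfies

$$\hat V^{\pi}-\hat V^{\pi_\ell}+\eta_\ell\langle\hat\lambda^\pi,1/y_\ell\rangle\le\eta_\ell N. \tag{9}$$

Values lie in $[0,H]$, so (9) implies $\hat\lambda^\star_j(x)\le(N+H/\eta_j)y_j(x)\le2N\sqrt j\,y_j(x)$. Applying Lemma 1 to $\pi^\star$ then gives

$$\lambda^\star(x)/\sqrt j\le4N\big(y_j(x)+Hb\langle y_j,z_j\rangle\big).$$

Sum over $j\le\ell$ and use (6)–(8) to obtain

$$\sqrt\ell\,\lambda^\star(x)\lesssim N\big(\iota/z_\ell(x)+HbNU\big).$$

Since $1/\sqrt\ell=\eta_\ell\sqrt N/H$, it follows that

$$\lambda^\star(x)z_\ell(x)\lesssim\Gamma\eta_\ell,\qquad\Gamma:=bN^{5/2}U. \tag{10}$$

### A.3 Error along the optimal policy

Let $E_{\ell,h}=e_{\ell,h}+H^2bz_\ell$. By (5), $E_{\ell,h}\lesssim\sigma_h\sqrt{\iota z_\ell}+H^2bz_\ell$.

Unroll the Bellman equation for $\pi^\star$ under $\hat P$, and apply Lemma 1 with $\lambda^1=\hat\lambda^\star$. This gives

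$$V^\star-\hat V^{\pi^\star}\le\sum_h\langle\hat\lambda^\star_h,e_h\rangle\le\sum_h\langle \alpha_h,E_h\rangle.$$

By the inequality of arithmetic and geometric means,

$$\alpha_hE_h\le\frac{\eta \alpha_h}{y}+\frac{\alpha_hyE_h^2}{4\eta}\le\frac{\eta\hat\lambda^\star_h}{y}+\frac{\lambda^\star_hyE_h^2}{2\eta}.$$

Adding (9) with $\pi=\pi^\star$ cancels the first term, so

$$V^\star-\hat V^{\pi_\ell}\le\eta_\ell N+\frac1{2\eta_\ell}\sum_h\langle\lambda^\star_h,y_\ell E_{\ell,h}^2\rangle. \tag{11}$$

By (7),

$$y_\ell E_{\ell,h}^2\lesssim\iota\sigma_h^2\lambda_\ell z_\ell+\iota H^2u_\ell z_\ell+H^4b^2y_\ell z_\ell^2.$$

Substitute this into (11) and sum over $\ell$. By (3), (6) and $\eta_\ell\ge\eta_L$, the first term contributes $O(H^2\iota^2/\eta_L)$. By (8) and (10), the other two contribute $O(H^4b^2NU\Gamma)$. Finally, $\sum_\ell\eta_\ell N\le2H\sqrt{NL}$. Therefore

$$\sum_\ell(V^\star-\hat V^{\pi_\ell})\lesssim H\sqrt{NL}\,\iota^2+(SAH\iota)^{11}. \tag{12}$$

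### A.4 Error along the played policy

This step uses the standard correction argument of Azar et al. (2017). Fix $\pi=\pi_\ell$. Let $\Delta_\ell=V^\star-V^\pi$ and $g_h=\mathbb E|\hat V^\pi_h(s_h)-V^\pi_h(s_h)|$, where expectations follow $\pi$ in $M$. We have

$$\hat Q^\pi_h-Q^\pi_h=(\hat\mu-\mu)+(\hat P-P)V^\star_{h+1}+(\hat P-P)(\hat V^\pi_{h+1}-V^\star_{h+1})+P(\hat V^\pi_{h+1}-V^\pi_{h+1}).$$

We bound the third term using (4) and $|\hat V^\pi-V^\star|\le|\hat V^\pi-V^\pi|+(V^\star-V^\pi)$. The quantity $\mathbb E(V^\star_{h+1}-V^\pi_{h+1})(s_{h+1})$ is the expected sum of the action gaps after step $h$, so it is at most $\Delta_\ell$. Hence

$$g_h\le\langle\lambda_{\ell,h},E_{\ell,h}\rangle+\Big(1+\frac1{8H}\Big)g_{h+1}+\frac{\Delta_\ell}{8H}.$$

Unrolling this recursion gives

$$\hat V^{\pi_\ell}-V^{\pi_\ell}\le2\sum_h\langle\lambda_{\ell,h},E_{\ell,h}\rangle+\Delta_\ell/4. \tag{13}$$

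By Cauchy–Schwarz, (3) and (6),

$$\sum_{\ell,h}\langle\lambda_{\ell,h},E_{\ell,h}\rangle\lesssim H\iota\sqrt{NL}+H^2bN\iota.$$

Sum (13) over $\ell$, add (12), and move $\sum_\ell\Delta_\ell/4$ to the left. This proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

Divide all returns by $H$. A *model* is any map from $\Pi$ to laws of episodes. We can run $\mathrm{alg}$ in any model, defining it arbitrarily on histories that are impossible in $\mathcal M$. Set

$$\Delta^M(\pi)=V^{M,\star}-V^{M,\pi},\qquad R(M)=\mathrm{Regret}(M,\mathrm{alg},L)+\sqrt L,$$

$$\Lambda=\log|\mathcal M|,\qquad J=\lceil\log_2L\rceil,\qquad r=(J+1)(J+2)\lceil1+4\Lambda\rceil,\qquad\delta=1/200.$$

A *batch* $B$ is a nonnegative weighting of $\Pi$ whose total weight $|B|$ is a positive integer. We define

$$\Delta^M(B)=\sum_\pi B(\pi)\Delta^M(\pi),\qquad d_B(M,M')^2=\sum_\pi B(\pi)D^2(M(\pi),M'(\pi)).$$

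The function $d_B$ is a pseudometric. Total variation is at most $D$, so Cauchy–Schwarz gives

$$\sum_\pi B(\pi)\,|V^{M,\pi}-V^{M',\pi}|\le\sqrt{|B|}\;d_B(M,M'). \tag{14}$$

**Lemma 2.** *Fix models $M,M'$ and $c\in[0,1]$. Stop $\mathrm{alg}$ just before it executes a policy that would make $\sum_sD^2(M(\pi_s),M'(\pi_s))$ exceed $c$. The laws of the stopped run under $M$ and $M'$ are within $\sqrt c$ in total variation.*

*Proof.* Consider the affinity $\int\sqrt{dQ\,dQ'}=1-D^2/2$. With remaining budget $c'$, the rest of the run has affinity at least $1-c'/2$. This follows by backward induction, because a step of cost $a\le c'$ gives affinity at least

$$(1-a/2)\big(1-(c'-a)/2\big)\ge1-c'/2.$$

The stopped laws therefore satisfy $D^2\le c$. ∎

### B.2 Compiling the algorithm into batches

Consider the following game, starting from $\mathcal V=\mathcal M$. In each round we name a batch $B$. If $|B|\ge L$, the game ends. Otherwise an opponent replaces $\mathcal V$ by a nonempty subset of $d_B$-diameter at most $\delta$.

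**Lemma 3.** *There is a deterministic strategy that ends the game within $r$ rounds. Every batch it names satisfies $\Delta^M(B)\le CJ\,R(M)$ for every $M$ in the current set $\mathcal V$.*

The proof adapts majority-vote simulation from query learning (Hegedüs, 1995), using a metric median (see Hsu and Sabato, 2016). Running an algorithm in a reference model outside the family is a technique of Foster et al. (2023).

*Proof.* Group the environments into classes according to $\lfloor\log_2R(M)\rfloor$. There are at most $J+2$ classes. The strategy works in phases. At the start of a phase, let $\mathcal W$ be the members of $\mathcal V$ in the lowest class still present. Set $b=17\max_{\mathcal W}R$, so that $b\le34R(M)$ for all $M\in\mathcal V$.

*The reference model.* Let $\tau_M(\pi)$ be the smallest radius such that more than half of the $M'\in\mathcal W$ have $D(M(\pi),M'(\pi))\le\tau_M(\pi)$. For each $\pi$, let $\bar M(\pi)$ be the law $M(\pi)$ of an environment $M\in\mathcal M$ that minimizes $\tau_M(\pi)$. Two majorities intersect, so every $M\in\mathcal M$ satisfies

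$$D(M(\pi),\bar M(\pi))\le2\tau_M(\pi).$$

Suppose that $\mathcal V'$ has $d_B$-diameter at most $\delta$ and contains at least three quarters of $\mathcal W$. Fix $M\in\mathcal V'$. For each $\pi$, at least half of $\mathcal W$ is at distance $\tau_M(\pi)$ or more from $M(\pi)$. At least $|\mathcal W|/4$ of those environments lie in $\mathcal V'$. Hence

$$\frac{|\mathcal W|}4\sum_\pi B(\pi)\tau_M(\pi)^2\le\sum_{M'\in\mathcal V'\cap\mathcal W}d_B(M,M')^2\le|\mathcal W|\delta^2,$$

and consequently

$$d_B(M,\bar M)\le4\delta\qquad\text{for every }M\in\mathcal V'. \tag{15}$$

*The batches.* Let $\bar\pi\in\Pi$ be optimal for $\bar M$, with value $\bar v$. Run $\mathrm{alg}$ in $\bar M$ to obtain random policies $\pi_1,\dots,\pi_L$. Let $\zeta$ be the first time that $\sum_s\Delta^{\bar M}(\pi_s)$ exceeds $b$, or $\infty$ if it never does. Define $\pi'_s=\pi_s$ for $s\le\zeta$, and $\pi'_s=\bar\pi$ afterwards.

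For $j=0,\dots,J$, let $t_j=\min(2^j,L)$, and let $q_j$ be the average of the laws of $\pi'_1,\dots,\pi'_{t_j}$. By construction, $t_j\Delta^{\bar M}(q_j)\le b+1$. Define

$$B_j=t_j\Big(\mathbf 1_{\bar\pi}+\sum_{i=j}^Jq_i\Big).$$

These batches satisfy

$$|B_j|\le(J+2)t_j,\qquad B_{j+1}\le2B_j,\qquad\Delta^{\bar M}(B_j)\le(J+1)(b+1). \tag{16}$$

We name $B_0,B_1,\dots$ for as long as the current set retains at least three quarters of $\mathcal W$. When it does not, we start a new phase. Since $|B_J|\ge L$, a phase has at most $J+1$ rounds. Each class supplies $\mathcal W$ for at most $1+4\Lambda$ phases. The game therefore ends within $r$ rounds.

*The regret.* The first batch of a phase has regret at most $|B_0|=J+2$. Now suppose we name $B_{j+1}$, and let $M$ be in the current set. Choose $M'\in\mathcal W$ that is also in the current set. Both satisfy (15) for $B_j$. Writing $t=t_j$, we claim that

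$$t\,(V^{M,\star}-\bar v)\le17R(M). \tag{17}$$

Set $c=1/256$, and consider two events for the run in $\bar M$:

1. We have $\sum_{s\le t}D^2(M(\pi'_s),\bar M(\pi'_s))\le c$.
2. For every $u$ with $\sum_{s\le u}D^2(M(\pi_s),\bar M(\pi_s))\le c$, we have $\sum_{s\le u}\Delta^M(\pi_s)\le16R(M)$.

By (15) and Markov's inequality, the first event fails with probability at most $16\delta^2/c<1/8$. In $M$, the second would fail with probability at most $1/16$. It is determined by the stopped run of Lemma 2, so in $\bar M$ it fails with probability at most $1/8$.

The same bounds hold for $M'$. Hence there is a run on which all four events occur. On that run let $u=\min(\zeta,t)$, so that $\pi_s'=\pi_s$ for $s\le u$. Because $B_j(\bar\pi)\ge t$, we have $|V^{M',\bar\pi}-\bar v|\le4\delta/\sqrt t$. Using (14),

$$\sum_{s\le u}\Delta^{\bar M}(\pi_s)\le\sum_{s\le u}\Delta^{M'}(\pi_s)+4\delta\sqrt t+\sqrt{ct}\le17R(M')\le b.$$

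This rules out $\zeta\le t$, so $u=t$. The two events for $M$ now give

$$tV^{M,\star}\le\sum_{s\le t}V^{M,\pi_s}+16R(M)\le t\bar v+\sqrt{ct}+16R(M),$$

which proves (17). Finally, (14)–(17) imply

$$\Delta^M(B_{j+1})\le|B_{j+1}|(V^{M,\star}-\bar v)+\Delta^{\bar M}(B_{j+1})+4\delta\sqrt{2|B_{j+1}|}\le CJ\,R(M).\qquad∎$$

### B.3 Trees with margins

We next choose the opponent's moves so that nearby estimates lead to the same move. This goal is shared with replicable learning (Impagliazzo et al., 2022). We use the region-growing method of Seymour (1995), in the style of metric Ramsey theory (Bartal et al., 2005).

A *tree* consists of positions of the game under the strategy of Lemma 3. Each node $v$ has a current set $\mathcal V_v$ and a batch $B_v$, and it is a leaf when $|B_v|\ge L$. The children $u$ of $v$ have disjoint *cells* $\mathcal C_u\subseteq\mathcal M$ of $d_{B_v}$-diameter at most $\delta$, and $\mathcal V_u=\mathcal V_v\cap\mathcal C_u$. The cells need not cover $\mathcal V_v$.

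For a child $u$ of $v$ and any model $\hat M$, define

$$\mathrm{margin}_u(\hat M)=\min_{M'\in\mathcal M\setminus\mathcal C_u}d_{B_v}(\hat M,M').$$

This function is 1-Lipschitz in $d_{B_v}$. Let $\gamma_v(\hat M)$ be the smallest margin over the non-root nodes on the path to $v$, including $v$. Empty minima are infinite. If $M\in\mathcal M$ and $\gamma_v(M)>0$, then $M\in\mathcal V_v$.

**Lemma 4.** *Let $w=\delta/(8r\log(1+\Lambda)+2)$. There are $k\le1+3\Lambda$ trees such that every $M\in\mathcal M$ has $\gamma_v(M)>w$ at some leaf $v$ of some tree.*

*Proof.* Given a nonempty target set $\mathcal T\subseteq\mathcal M$, we build one tree that has this property for at least $|\mathcal T|/e$ of the targets. Repeating on the remaining targets then proves the lemma.

Set $\theta=1/(2r)$. Each node $v$ receives a nonempty target set $\mathcal T_v\subseteq\mathcal V_v$, with $\mathcal T$ at the root. To split a non-leaf node, choose a target $M$ that has not yet been removed. Let $a_i$ count the remaining targets within $d_{B_v}$-distance $2iw$ of $M$. Take the smallest $i\ge0$ such that

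$$a_{i+1}\le a_i^{1-\theta}(e|\mathcal T_v|)^\theta. \tag{18}$$

The quantity $\log(e|\mathcal T_v|/a_i)$ lies in $[1,1+\Lambda]$, and each failure of (18) multiplies it by less than $1-\theta$. Hence $i\le2r\log(1+\Lambda)$.

Create a child $u$ whose cell is the closed ball in $\mathcal M$ of radius $(2i+1)w$ around $M$, minus the cells of earlier siblings. Its diameter is at most $\delta$. Let $\mathcal T_u$ consist of the $a_i$ targets within distance $2iw$. Remove all $a_{i+1}$ targets within distance $(2i+2)w$, and repeat until no targets remain.

Every member of $\mathcal T_u$ is more than $w$ from the complement of its ball. It is also more than $w$ from each earlier cell, because it survived the earlier removals. It therefore lies in $\mathcal C_u$ with margin greater than $w$.

Summing (18) over the children gives

$$\sum_u|\mathcal T_u|^{1-\theta}\ge e^{-\theta}|\mathcal T_v|^{1-\theta}.$$

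The depth is less than $r$, and $\Lambda\le r$. The disjoint target sets at the leaves thus have total size at least $e^{-\theta r}|\mathcal T|^{1-\theta}\ge|\mathcal T|/e$. ∎

### B.4 The rule

Set $\epsilon=w/(2r)$ and $m=\lceil\kappa/\epsilon^2\rceil$. Give each node $v$ a *window* of $km|B_v|$ consecutive episodes. A root's window starts at episode 1, and a child's window starts immediately after its parent's ends. Along any path from a root to a leaf, the windows cover all $L$ episodes.

Given $(\ell,\hat M)$, call a node $v$ of depth $i$ *active* if its window contains $\ell$ and $\gamma_v(\hat M)>2i\epsilon$. Roots have depth zero. The rule is as follows.

- A tree with exactly one active node $v$ proposes the distribution $B_v/|B_v|$.
- Every other tree copies a proposal whose batch has the largest total weight.
- $F(\ell,\hat M)$ is the average of the resulting $k$ distributions. If there are no proposals, it is arbitrary.

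**Lemma 5.** *Suppose (2) holds. Let $v$ have depth $i$, and let its window contain $\ell\le L$.*

*(a) If $v$ is active in episode $\ell$, then $\gamma_v(M)>(2i-1)\epsilon$.*

*(b) If $\gamma_v(M)>(2i+1)\epsilon$, then $v$ is active in episode $\ell$.*

*Proof.* We use induction on $\ell$. By (a), every node that was active in an earlier episode contains $M$. In each tree the nodes containing $M$ form a path, so their windows are disjoint. Every such active node was therefore proposed by its tree.

Now let $v'$ be a node of depth $i'$ whose window ended before $\ell$, and suppose $\gamma_{v'}(M)>(2i'+1)\epsilon$. By (b), it was proposed throughout its window. Hence $\sum_{j<\ell}p_j\ge mB_{v'}$, and (2) gives

$$d_{B_{v'}}(\hat M_\ell,M)\le\epsilon. \tag{19}$$

To prove (b), note that (19) applies to every strict ancestor of $v$. Each margin on the path therefore changes by at most $\epsilon$ when $M$ is replaced by $\hat M_\ell$. Thus $\gamma_v(\hat M_\ell)>2i\epsilon$.

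To prove (a), write the path as $v_0,\dots,v_i=v$. We show by induction on $j$ that $\gamma_{v_j}(M)>(2i-1)\epsilon$. This holds at the root. Suppose it holds for some $j<i$. Since $2i-1\ge2j+1$, inequality (19) applies to $v_j$. Because $v$ is active,

$$\mathrm{margin}_{v_{j+1}}(M)\ge\mathrm{margin}_{v_{j+1}}(\hat M_\ell)-\epsilon>(2i-1)\epsilon.$$

This completes both inductions. ∎

We can now bound the regret. Assume (2), and let $G=CJ\,R(M)$ be the bound from Lemma 3. By Lemma 5(a), every active node $v$ contains $M$. Each tree therefore has at most one active node, and its proposal has regret at most $G/|B_v|$ per episode.

First consider the trees' own proposals. Node $v$ receives weight $1/k$ for at most $km|B_v|$ episodes, so it contributes at most $mG$. Each tree has at most $r$ nodes containing $M$. These proposals contribute at most $kmrG$ in total.

Next consider the copies. By Lemma 4, some path from a root to a leaf has $\gamma_v(M)>2r\epsilon$ at every node. By Lemma 5(b), in every episode one node $v$ of that path is proposed. The copied batch is at least as large as $B_v$, so the copies contribute at most $G/|B_v|$ in that episode. Summing over the windows of the path gives at most $kmrG$ again.

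Every sequence of estimates satisfying (2) therefore obeys

$$\sum_{\ell\le L}\Delta^M(p_\ell)\le2kmrG\le C\kappa\,\Lambda^6J^{11}\log^2(1+\Lambda)\,R(M). \tag{20}$$

Here we used $k\le C\Lambda$, $r\le CJ^2\Lambda$ and $m\le C\kappa r^4\log^2(1+\Lambda)$. The failure of (2) adds at most $1$ to the expected regret. Restoring the factor $H$ proves Theorem 2. ∎

### B.5 Maximum likelihood and infinite families

The accuracy of maximum likelihood is standard, and we include the argument. For $M'\in\mathcal M$, let $Z_\ell$ be the likelihood ratio of $M'$ against $M$ before episode $\ell$. Then

$$\sqrt{Z_\ell}\,\exp\Big(\frac12\sum_{j<\ell}\sum_\pi p_j(\pi)D^2(M'(\pi),M(\pi))\Big)$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/L$ it stays below $|\mathcal M|L$ for all $M'$ and $\ell$. A maximum likelihood estimate has $Z_\ell\ge1$, which gives (2) with $\kappa=2\log(|\mathcal M|L)$.

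Now suppose an infinite family has a finite cover at radius $1/L$ in the distance $\max_\pi D(M(\pi),M'(\pi))$. Build the rule for this cover, with accuracy parameter $4\kappa$. If $M'$ covers $M$, then (2) for $M$ implies (2) for $M'$ with parameter $4\kappa$, so (20) applies to $M'$. We also have $|\Delta^M-\Delta^{M'}|\le2/L$, and Lemma 2 with $c=1/L$ gives $R(M')\le R(M)+\sqrt L+2$. Theorem 2 therefore holds with $|\mathcal M|$ replaced by the size of the cover.

## C Proof of Theorem 3

The actions are $0,1,\dots,L$. Action $0$ pays nothing. With probability $1/\sqrt L$ it produces a *signal* $(y,x)\in[L]\times[2Ld]$, which is observed as the next state. In all other cases the next state is uninformative. The family contains two kinds of environment.

- For each $\theta\in[L]$, the environment $M_\theta$ pays $1$ for action $\theta$ and $0$ otherwise. Its signals have $y=\theta$, with $x$ uniform on $[2Ld]$.
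- For each $d$-element set $X\subset[2Ld]$, the *decoy* $M_X$ always pays $0$. Its signals are uniform on $[L]\times X$.

Thus $|\mathcal M|\le L+(2eL)^d$. The algorithm that plays action $0$ until the first signal, and then always plays $y$, has regret at most $\sqrt L$ in every environment.

Now run a point-estimate rule in $M_\theta$. Suppose that no reward and at most $d$ signals have been observed. If there has been no signal, the likelihood maximizers are the decoys and those $M_{\theta'}$ whose action $\theta'$ is untried. Otherwise, note that each signal has likelihood $1/(Ld)$ under a decoy containing its $x$, and at most $1/(2Ld)$ under any $M_{\theta'}$. The maximizers are then exactly the decoys that contain every observed $x$. In both cases the estimate does not depend on the observed values of $y$.

Define a reference process with no rewards, in which signals occur at the same rate and carry only a uniform $x$. It computes estimates by the description above, and it stops at signal $d+1$. This process does not depend on $\theta$. We can couple it with the run in $M_\theta$ so that their actions agree until it stops or plays $\theta$.

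Let $t=\lfloor d\sqrt L/4\rfloor$, so that $d\sqrt L/8\le t\le L/4$. By Markov's inequality, the reference process stops within $t$ episodes with probability at most $1/4$. For uniformly random $\theta$, it plays $\theta$ within $t$ episodes with probability at most $1/4$. With probability at least $1/2$, the rule therefore earns nothing in the first $t$ episodes. Its regret averaged over $\theta$ is at least $t/2\ge d\sqrt L/16$. ∎
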